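# The Price of Arrival Order in Feature-based Dynamic Pricing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller who knows the noise distribution can price $T$ sessions with $d$-dimensional features at regret $O(d\log T)$, even if the features arrive in an adversarial sequence (Xu and Wang, 2021). We ask what happens when the sequence also depends on the valuations. The customers and the benchmark are unchanged, but a scheduler may move each session by up to $K$ positions. For i.i.d. features, we prove that the minimax regret is $\tilde\Theta\big(d+\min\{d^{1/3}K^{2/3},(dK)^{2/5}T^{1/5}\}\big)$ for every $K\le T$. For adversarial features, the same formula holds with $\min\{dK,T\}$ in place of $K$, up to an additive $\tilde O(d^5)$. In particular, an unrestricted order costs $\tilde\Theta(d^{2/5}T^{3/5})$. We also prove that every algorithm with logarithmic regret in the original order has regret $\Omega(T/\log T)$ against some scheduler.

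**Keywords:** dynamic pricing, online learning, arrival order, minimax regret.

## 1 Introduction

A seller who knows the shape of the demand curve can learn good prices quickly. For linear valuations with known strictly log-concave noise, Xu and Wang (2021) gave two algorithms with $O(d\log T)$ regret: EMLP for i.i.d. features and ONSP for sessions arranged by an adversary. That adversary arranges only the features. The noise in each valuation is drawn afterwards.

In a market, the time at which a customer appears often depends on what the customer is willing to pay. Enthusiasts come early, and a platform that routes traffic may know more about its users than the seller does. We therefore ask: *how much is a known demand curve worth when the same customers arrive in an order that depends on their valuations?*

> **Pricing against a $K$-scheduler.** There are $T$ sessions $(x_i,w_i)$, with $w_i=x_i^\top\theta^*+N_i$. For $t=1,\dots,T$:
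>
> 1. The scheduler sees the sessions with index at most $t+K$, valuations included, and all earlier rounds. It selects an unserved session $\pi(t)$.
> 2. The seller sees $X_t=x_{\pi(t)}$ and posts a possibly random price $v_t$.
> 3. The seller observes $y_t=\mathbb 1(v_t\le w_{\pi(t)})$ and earns $v_ty_t$.
>
> The scheduler must produce a permutation with $|\pi(t)-t|\le K$ for all $t$.

The case $K=0$ is the model of Xu and Wang, and $K=T$ allows any order. No valuation is altered, so the greedy policy that knows $\theta^*$ earns the same revenue in every order.

**Summary of Results.** Define
$$\Phi_T(d,K)=\min\{d^{1/3}K^{2/3},\ (dK)^{2/5}T^{1/5}\}.$$

1. For i.i.d. features, Epoch-based Tournament Pricing (ETP) has regret $\tilde O(d+\Phi_T(d,K))$.
2. For adversarial features, Elimination-based Robust Pricing (ERP) has regret $\tilde O(d^5+\Phi_T(d,\min\{dK,T\}))$. The term $d^5$ can be dropped when $K\ge\min\{d^6,T/d\}$.
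3. We prove the lower bounds $\Omega(d+\Phi_T(d,K))$ and $\Omega(d+\Phi_T(d,\min\{dK,T\}))$ in these two settings, for every admissible noise distribution. We also show that EMLP, ONSP and every other logarithmic-regret algorithm can be forced to lose $\Omega(T/\log T)$.

Thus the arrival order alone removes the exponential advantage of knowing the demand curve. A polynomial advantage remains, since arbitrary valuations cost $T^{2/3}$. Reordering also separates the two feature settings, which have the same rate at $K=0$: adversarial features multiply the effective window by $d$.

## 2 Related Works

**Feature-based Dynamic Pricing.** The table lists the closest results, in fixed dimension. To our knowledge, the model in its last row has not been studied. The best bounds previously available for it are the logarithmic lower bound of the first row and the $\tilde O(T^{2/3})$ given by the discretization method of the fourth.

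| Valuations | Order | Regret | Work |
|---|---|---|---|
| Known log-concave noise | Independent of noise | $\Theta(\log T)$ | Javanmard and Nazerzadeh (2019); Xu and Wang (2021) |
| Gaussian, unknown variance | Independent of noise | $\Omega(\sqrt T)$ | Xu and Wang (2021) |
| Unknown noise | Independent of noise | $\tilde\Theta(T^{2/3})$ | Tullii et al. (2024); Xu and Wang (2022, 2026) |
| Arbitrary | Arbitrary | $\tilde\Theta(T^{2/3})$ | Kleinberg and Leighton (2003); Xu and Wang (2022) |
| Known log-concave noise | $K$-scheduler | $\tilde\Theta(1+\Phi_T(1,K))$ | **This paper** |

**Lower Bounds.** Hiding a bump on a flat revenue curve goes back to Auer et al. (2002) and Kleinberg and Leighton (2003). The exponent $3/5$ appears in Wang et al. (2021) for unknown, twice differentiable, multimodal revenue. Here the demand family is known and unimodal. The new obstacle is that postponed customers must eventually be served, and the seller must not profit from them. Our trade-off theorem uses an uninformative price, as in Broder and Rusmevichientong (2012).

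**Arrival Orders and Corruptions.** Guha and McGregor (2009) study limited adversarial reordering of data streams. Shamir and Szlak (2017) use our displacement constraint, but let the *learner* permute an adversarial sequence. Bernasconi et al. (2025) study uniformly random orders. Corruption-robust pricing (Krishnamurthy et al., 2020; Kalupahana et al., 2026) limits the number of altered rounds. That measure is too coarse here: by sorting consecutive pairs, even a $1$-scheduler changes the law of almost every round.

**Techniques.** We use EXP-4 (Auer et al., 2002), estimation by pairwise tests (Birgé, 1983), determinant doubling (Abbasi-Yadkori et al., 2011), and uncertainty weights (He et al., 2022).

## 3 Problem Setup

**Symbols and Notations.** Sessions are indexed by $i$, rounds by $t$ and epochs by $k$. The seller knows $T\ge\max\{d,2\}$ and $K\in\{0,\dots,T\}$. The scheduler knows $\theta^*$ and the seller's algorithm. The noise has CDF $F$, density $f$ and survival function $S=1-F$. Write $u_i=x_i^\top\theta^*$ and $r_i(v)=v\,\mathbb 1(v\le w_i)$.

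**Definitions of Key Quantities.** Let $g(v,u)=vS(v-u)$ be the expected reward and $J(u)=\arg\max_v g(v,u)$ the greedy price.

**Definition 1 (Regret).** $\mathrm{Reg}=\mathbb E\big[\sum_{i}g(J(u_i),u_i)-\sum_t v_ty_t\big]$.

**Summary of Assumptions.**

**Assumption 1 (Noise).** The $N_i$ are i.i.d. and independent of the features. Their CDF is known and $C^2$, with $0<F<1$, $(\log F)''<0$ and $(\log S)''<0$.

**Assumption 2 (Boundedness).** We have $\theta^*\in\mathbb H$ and $x_i\in D$ for known sets on which $\|\theta\|_2\le B_1$, $\|x\|_2\le B_2$ and $0\le x^\top\theta\le1$, where $B_1,B_2\ge1$. Prices lie in $[0,\bar v]$ for a fixed $\bar v\ge J(1)$.

**Assumption 3 (Features).** The $x_i$ are either i.i.d. from an unknown distribution (*stochastic*) or an arbitrary fixed sequence (*adversarial*).

The norms enter our bounds only through
$$L=4d\log(4+4TB_1B_2).$$
The positive constants $c,C$ depend only on $F$ and $\bar v$, and may change between occurrences. Let $f_0$ be the smallest value taken by $f$, $F$ or $S$ on $[-1,\bar v]$.

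**Lemma 2 (Regularity).** We have $0<f_0<1$. For $u\in[0,1]$ and $v\in[0,\bar v]$, we have $J(u)\ge c$, $\ c\le J'(u)\le1$, $\ |\partial_vg(v,u)|\le C|v-J(u)|$, and
$$c(v-J(u))^2\le g(J(u),u)-g(v,u)\le C(v-J(u))^2 .$$

The proof is in Appendix A.1.

## 4 Algorithms

Fix a $1/(TB_2)$-net $\Theta\subseteq\mathbb H$ with $\log|\Theta|\le L$. For a grid size $\epsilon$, define the rounded greedy price
$$p_\theta(x)=J\big(\epsilon\lfloor x^\top\theta/\epsilon\rfloor\big).$$
Both algorithms take
$$\epsilon=\max\{(L/M)^{1/3},(LM/T^2)^{1/5}\},$$
with $M=K$ in ETP and $M=LK$ in ERP. Call the horizon *long* if the first term attains the maximum, and *short* otherwise. With $\Phi=\Phi_T(L,M)$, direct calculation gives
$$\sqrt{LM/\epsilon}=\Phi;\qquad \text{long: } M\epsilon=\Phi;\qquad \text{short: } T\epsilon^2=\Phi,\ \ T\epsilon\le M. \tag{1}$$

In round $t$ of epoch $k$, each expert $\theta\in\Theta$ advises a price $a_t(\theta)=P_k(\theta,X_t)$. We write $q_t$ for the distribution from which $v_t$ is drawn.

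**The EXP-4 Step.** This subroutine is called in certain *bandit rounds*. It receives a set of experts, which may shrink over time, and an exploration distribution $\nu_t$. With probability $\gamma\le1/2$ it draws $v_t$ from $\nu_t$. Otherwise it follows an expert from the set, drawn with probability proportional to $\exp(-\eta\sum_s\hat\ell_s(\theta))$. The sum runs over earlier bandit rounds, and
$$\hat\ell_s(\theta)=\Big(1-\frac{v_sy_s}{\bar v}\Big)\frac{\mathbb 1(v_s=a_s(\theta))}{q_s(v_s)} .$$
Let $\mathcal A_t$ be the set of prices that these experts advise. Given a budget $\mathcal N\ge\sum_t|\mathcal A_t|$, we set $\eta=\sqrt{L/\mathcal N}$.

In each algorithm, $A\ge1$ is a sufficiently large constant.

### 4.1 Pricing with Stochastic Features

Over $n$ rounds, a scheduler can bias an average by about $K/n$. ETP therefore trusts its estimate only up to that radius, and runs EXP-4 inside it.

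If $T<4L$, every policy has regret at most $CL$. Otherwise, increase $K$ if necessary so that $4L\le K\le T$.

> **Algorithm 1: ETP.** Set $\gamma=\sqrt{L/K}$ and $\mathcal N=5AK/\epsilon$, and pick any $\hat\theta_1\in\Theta$. Epoch $k$ consists of the rounds $I_k=[n_k,2n_k)$, truncated at $T$, where $n_k=2^{k-1}$. Put $\Delta_k=\min\{1,AK/n_k\}$ and $G_k(x)=J(x^\top\hat\theta_k)$.
>
> 1. If $\Delta_k\le\epsilon$ (a *greedy epoch*), set $P_k(\theta,\cdot)=G_k$ and post $G_k(X_t)$. Every round is called a *probe*.
> 2. Otherwise (a *bandit epoch*), set $P_k(\theta,x)=p_\theta(x)$ if $|x^\top(\theta-\hat\theta_k)|\le\Delta_k$, and $P_k(\theta,x)=G_k(x)$ if not. Run a fresh EXP-4 on $\Theta$, with $\nu_t$ the point mass at $G_k(X_t)$. The rounds that draw from $\nu_t$ are the probes.
> 3. At the end of the epoch, let $\phi_{\theta\theta'}(x)=x^\top(\theta'-\theta)\,\mathbb 1(|x^\top(\theta'-\theta)|>\Delta_{k+1})$ and
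> $$Q(\theta,\theta')=\sum_{\text{probes }t\in I_k}\Big[\phi_{\theta\theta'}(X_t)\big(y_t-S(v_t-X_t^\top\theta)\big)-\tfrac{f_0}{4}\phi_{\theta\theta'}(X_t)^2\Big].$$
> Choose $\hat\theta_{k+1}\in\arg\min_{\theta\in\Theta}\max_{\theta'\in\Theta}Q(\theta,\theta')$.

### 4.2 Pricing with Adversarial Features

ERP uses up to $L$ epochs, and the scheduler can disturb about $K$ sessions at each boundary. Adding up these disturbances would lose a polynomial factor in $d$. ERP avoids the loss by testing each surviving expert *at that expert's own prices*, which barely change between epochs.

Increase $K$ if necessary so that $K\ge L^6$. If then $LK\ge T$, ERP runs the plain EXP-4 of Proposition 5. Otherwise it proceeds as follows.

> **Algorithm 2: ERP.** Set $\Lambda=AK$, $\gamma=L^2/(K\epsilon)$ and $\mathcal N=15\Lambda L/\epsilon$. Set $\epsilon_0=\epsilon$ for a long horizon and $\epsilon_0=0$ for a short one. Start with $\mathcal C_1=\Theta$ and $V_1=I/(8B_1^2)$. A single copy of EXP-4 is used throughout.
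>
> 1. When epoch $k$ starts, at round $t_k$, pick any $\hat\theta_k\in\mathcal C_k$ and put $\rho_k(x)=\min\{1,\|x\|_{V_{t_k}^{-1}}\}$. Set $P_k(\theta,x)=J(x^\top\hat\theta_k)$ if $\theta\in\mathcal C_k$ and $\rho_k(x)<\epsilon_0$. In all other cases set $P_k(\theta,x)=p_\theta(x)$.
> 2. In round $t$, let $\omega_t=\rho_k(X_t)$. If $\omega_t<\epsilon_0$, post $J(X_t^\top\hat\theta_k)$. Otherwise take an EXP-4 step on $\mathcal C_k$, with $\nu_t$ uniform on $\mathcal A_t$.
> 3. Record $\hat y_t(\theta)=y_t\mathbb 1(v_t=a_t(\theta))/q_t(v_t)$. Update $V_{t+1}=V_t+X_tX_t^\top/(2\Lambda\max\{\epsilon,\omega_t\})$.
> 4. If $\det V_{t+1}>2\det V_{t_k}$, end the epoch. For $\theta,\theta'\in\mathcal C_k$, put $z=\theta'-\theta$, $\ \phi(x)=x^\top z/\max\{\epsilon,|x^\top z|\}$, and
> $$H(\theta,\theta')=\sum_{s\le t}\phi(X_s)X_s^\top z,\qquad Z(\theta,\theta';\vartheta)=\sum_{s\le t}\phi(X_s)\big[\hat y_s(\theta)-S(a_s(\theta)-X_s^\top\vartheta)\big].$$
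> Let $\mathcal C_{k+1}$ consist of those $\vartheta\in\mathcal C_k$ with $|Z(\theta,\theta';\vartheta)|\le\frac{f_0}4(H(\theta,\theta')+\Lambda)$ for all $\theta,\theta'\in\mathcal C_k$. If there are none, set $\mathcal C_{k+1}=\{\hat\theta_k\}$.

## 5 Regret Analysis

Let $\theta^\circ$ be a point of $\Theta$ nearest to $\theta^*$, so that $|x^\top(\theta^\circ-\theta^*)|\le1/T$ on $D$. Write $P_k^\circ=P_k(\theta^\circ,\cdot)$, and let $t_k$ be the first round of epoch $k$.

The *actual epoch* $k(i)$ in which session $i$ is served may depend on $w_i$. We compare it with the *nominal epoch* $\bar k(i)$, defined as the epoch of round $\max\{1,i-K\}$. Let $\mathcal G_i$ be generated by sessions $1,\dots,i$ and the internal randomness of both players. The protocol gives two facts.

- **(F1)** The epoch $\bar k(i)$ and its rules are determined by rounds before $i-K$. They are therefore $\mathcal G_{i-1}$-measurable, and independent of session $i$.
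- **(F2)** We have $\bar k(i)\le k(i)$. If $\bar k(i)<k\le k(i)$, then $i$ lies in $\partial_k:=[t_k-K,t_k+K)$, which contains at most $2K$ sessions.

**Lemma 3 (Regret decomposition).** $\mathrm{Reg}\le C\cdot\mathrm{(I)}+\mathrm{(II)}+\mathrm{(III)}+C$, where
$$\mathrm{(I)}=\mathbb E\sum_i\big(P^\circ_{\bar k(i)}(x_i)-J(x_i^\top\theta^\circ)\big)^2,$$
$$\mathrm{(II)}=\mathbb E\sum_{k\ge2}\sum_{i\in\partial_k}\big|r_i(P_k^\circ(x_i))-r_i(P^\circ_{k-1}(x_i))\big|,$$
$$\mathrm{(III)}=\mathbb E\sum_t\big[r_{\pi(t)}(a_t(\theta^\circ))-r_{\pi(t)}(v_t)\big].$$

*Proof.* By (F1), $\mathbb E\,r_i(P^\circ_{\bar k(i)}(x_i))=\mathbb E\,g(P^\circ_{\bar k(i)}(x_i),u_i)$. By Lemma 2, the nominal prices therefore lose at most $C\cdot\mathrm{(I)}+C$ against the benchmark. By (F2) and telescoping, replacing $\bar k(i)$ with $k(i)$ costs at most (II). What remains is (III). ∎

**Lemma 4 (EXP-4).** Let both sums run over the bandit rounds in which $\theta^\circ$ belongs to the expert set. Then
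$$\mathbb E\sum_t\big[r_{\pi(t)}(a_t(\theta^\circ))-r_{\pi(t)}(v_t)\big]\le2\bar v\sqrt{L\mathcal N}+\gamma\,\mathbb E\sum_t\big[r_{\pi(t)}(a_t(\theta^\circ))-\mathbb E_{v\sim\nu_t}r_{\pi(t)}(v)\big].$$

The proof is in Appendix A.2. These two lemmas already handle unrestricted orders.

**Proposition 5 (Any order).** Let $T\ge L$. Run EXP-4 in every round with advice $p_\theta(X_t)$, $\ \epsilon=(L/T)^{1/5}$, $\gamma=0$ and $\mathcal N=2T/\epsilon$. Then $\mathrm{Reg}\le CL^{2/5}T^{3/5}=C\Phi_T(L,T)$ in both feature settings.

*Proof.* There is one epoch. Hence $\mathrm{(I)}\le T\epsilon^2$, $\mathrm{(II)}=0$ and $\mathrm{(III)}\le C\sqrt{LT/\epsilon}$. ∎

We use the following form of Freedman's inequality (Beygelzimer et al., 2011). If $\xi_1,\dots,\xi_n$ are martingale differences with $|\xi_j|\le b$, and $0<\lambda\le1/b$ is fixed, then with probability at least $1-p$,
$$\sum_j\xi_j\le\lambda\sum_j\mathbb E[\xi_j^2\mid\text{past}]+\lambda^{-1}\log(1/p).\tag{2}$$
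"With high probability" (w.h.p.) means with probability at least $1-CT^{-2}$. Our union bounds involve at most $(T|\Theta|)^C$ events, so we may take $\log(1/p)\le CL$. The failure events add at most $C$ to each expectation below.

### 5.1 Regret of ETP

**Theorem 6.** With stochastic features, ETP satisfies
$$\mathrm{Reg}\le C\,(L+\Phi_T(L,K))\log T$$
against every $K$-scheduler.

The main step is to show that the part of the estimation error exceeding $\Delta_k$ decays at the usual fast rate. Define
$$e_k(x)=|x^\top(\hat\theta_k-\theta^\circ)|\ \mathbb 1\big(|x^\top(\hat\theta_k-\theta^\circ)|>\Delta_k\big),$$
and let $\mathbb E_x$ denote expectation over a fresh feature.

**Lemma 7 (Excess error).** W.h.p., $K\,\mathbb E_xe_k\le n_k\mathbb E_xe_k^2\le CL/\gamma$ for all $k$.

The proof is in Appendix A.3.

*Proof of Theorem 6.* Raising $K$ to $\lceil4L\rceil$ adds at most $CL$ to $\Phi_T(L,K)$, so assume $K\ge4L$. Put $\epsilon_k=\min\{\epsilon,\Delta_k\}$ for $k\ge1$. Since $J$ is $1$-Lipschitz,
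$$|P_k^\circ(x)-J(x^\top\theta^\circ)|\le\epsilon_k+e_k(x).\tag{3}$$
In a bandit epoch we also have
$$|P_k^\circ-p_{\theta^\circ}|\le2e_k,\qquad|P_k^\circ-G_k|\le2\Delta_k.\tag{4}$$

For fixed rules $P,P'$, the variables $|r_i(P(x_i))-r_i(P'(x_i))|$ are i.i.d. and bounded, with mean at most $C\,\mathbb E_x|P-P'|$. The rules $P_k^\circ$ and $G_k$ range over at most $2T|\Theta|$ functions. By (2), w.h.p., for all pairs of these functions and all intervals $I$,
$$\sum_{i\in I}|r_i(P(x_i))-r_i(P'(x_i))|\le C\big(|I|\,\mathbb E_x|P-P'|+L\big).\tag{5}$$

*Term (I).* At most $n_k$ sessions have nominal epoch $k\ge2$. At most $K+1$ have nominal epoch $1$, and $e_1=0$. Summing two geometric series gives $\sum_kn_k\epsilon_k^2\le4AK\epsilon$. Also $\sum_i\epsilon_{\bar k(i)}^2\le T\epsilon^2$. By (F1), (3) and Lemma 7,
$$\mathrm{(I)}\le C\min\{K\epsilon,T\epsilon^2\}+C(L/\gamma)\log T .$$

*Term (II).* By (3) and (4),
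$$|P_k^\circ-P_{k-1}^\circ|\le2e_k+2e_{k-1}+3\Delta_k\mathbb 1(k\text{ is greedy}).$$
The sum of $K\Delta_k$ over greedy epochs is at most $2K\epsilon$. Such epochs exist only if $AK/T\le\epsilon$, in which case $K\epsilon\le T\epsilon^2$. By (5) and Lemma 7, (II) obeys the same bound as (I).

*Term (III).* Greedy epochs contribute nothing. In a bandit epoch, $|\mathcal A_t|\le2\Delta_k/\epsilon+3\le5\Delta_k/\epsilon$, so the budget $\mathcal N$ is valid. The sessions served in this epoch lie in an interval of length $n_k+2K$. By (4) and (5), the exploration sum in Lemma 4 is at most $CK$. Hence
$$\mathrm{(III)}\le C\big(\sqrt{LK/\epsilon}+\gamma K\big)\log T .$$

Finally, $L/\gamma=\gamma K=\sqrt{LK}\le\sqrt{LK/\epsilon}$. The theorem follows from (1). ∎

### 5.2 Regret of ERP

**Theorem 8.** With adversarial features, ERP satisfies
$$\mathrm{Reg}\le C\,\Phi_T\big(L,\min\{L(K+L^6),T\}\big)\le C\,\Phi_T(L,\min\{LK,T\})+CL^5$$
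against every $K$-scheduler.

The bound is trivial for $T<L$. By Proposition 5, it remains to prove $\mathrm{Reg}\le C\Phi$ when $K\ge L^6$ and $LK<T$, where $\Phi=\Phi_T(L,LK)$. In this range $\epsilon\le1$, $K\epsilon\ge L^4$ and $L\epsilon_0\le1$. We need two lemmas, proved in Appendices A.4 and A.5.

**Lemma 9 (Widths).** On every run there are at most $L$ epochs, and $|x^\top(\theta-\theta')|\le\rho_k(x)$ for all $x\in D$ and $\theta,\theta'\in\mathcal C_k$. Moreover,
$$\sum_t\min\{\epsilon,\omega_t\}^2\le4\epsilon\Lambda L,\qquad\sum_{\text{bandit }t}\max\{\epsilon,\omega_t\}\le5\Lambda L,\qquad\sum_{\text{bandit }t}|\mathcal A_t|\le\mathcal N.$$

**Lemma 10 (Survival).** W.h.p., $\theta^\circ$ is never eliminated, and the following holds for every $\theta\in\Theta$, with $P_{k,i}=P_k(\theta,x_i)$:
$$\sum_{k\ge2}\sum_{i\in\partial_k}\Big(|P_{k,i}-P_{k-1,i}|+\big|\mathbb 1(P_{k,i}\le w_i)-\mathbb 1(P_{k-1,i}\le w_i)\big|\Big)\le CLK\epsilon_0.\tag{6}$$

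*Proof of Theorem 8.* By Lemma 9 and (F2), at most $2LK$ sessions have $k(i)\ne\bar k(i)$. Lemma 9 also gives
$$|P_k(\theta,x)-J(x^\top\theta)|\le\epsilon\quad\text{for all }k,\ \theta\in\Theta,\ x\in D.\tag{7}$$

*Terms (I) and (II).* For a short horizon, $\mathrm{(I)}\le T\epsilon^2=\Phi$. For a long horizon, $|a_t(\theta^\circ)-J(X_t^\top\theta^\circ)|\le\min\{\epsilon,\omega_t\}$ as long as $\theta^\circ$ survives. Hence
$$\mathrm{(I)}\le4\epsilon\Lambda L+2LK\epsilon^2+C\le C\Phi .$$
In both cases, (6) and (1) give $\mathrm{(II)}\le C\Phi$.

*Term (III).* While $\theta^\circ$ survives, only bandit rounds contribute. The first term in Lemma 4 is at most $CL\sqrt{K/\epsilon}=C\Phi$. For the second, put
$$\sigma_k(x)=2\max\{\epsilon,\rho_k(x)\}\,\mathbb 1(\rho_k(x)\ge\epsilon_0).$$
If session $i$ is served in a bandit round, all prices in $\mathcal A_t$ are within $\sigma=\sigma_{k(i)}(x_i)$ of $J(x_i^\top\theta^\circ)$. Their revenues therefore differ by at most
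$$2\sigma+\bar v\,\mathbb 1\big(|w_i-J(x_i^\top\theta^\circ)|\le\sigma\big).$$
Sum this over $i$ and replace $k(i)$ with $\bar k(i)$, at a cost of $CLK$. By (F1), each indicator now has conditional mean at most $C\sigma_{\bar k(i)}(x_i)$. Changing back to $k(i)$ costs another $CLK$, and $\sum_i\sigma_{k(i)}(x_i)\le10\Lambda L$ by Lemma 9.

Exploration thus costs at most $C\gamma LK=CL^3/\epsilon$. This is at most $C\Phi$ because $K\epsilon\ge L^4$. ∎

### 5.3 Lower Bounds

Fix any $F$ satisfying Assumption 1. Let $\mathbb H=[0,1]^d$ and let $D$ be the standard basis of $\mathbb R^d$, so that $L=O(d\log T)$. The schedulers in this section never look at the prices.

**Theorem 11 (Lower bounds).** For every algorithm, there is an instance with stochastic features and a $K$-scheduler for which
$$\mathrm{Reg}\ge c\,(d+\Phi_T(d,K)).$$
There is also an instance with adversarial features and a $K$-scheduler for which
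$$\mathrm{Reg}\ge c\,\big(d+\Phi_T(d,\min\{dK,T\})\big).$$

**Theorem 12 (Trade-off).** There is a constant $c_0>0$ with the following property. Let $d=1$ and $1\le R\le c_0\min\{K^{2/3},\sqrt T\}$. Suppose an algorithm has regret at most $R$ when $\theta^*=1/2$ and $\pi$ is the identity. Then, for some $\theta^*$ and some $K$-scheduler,
$$\mathrm{Reg}\ge c\min\{K/\sqrt R,\ T/R\}.$$

Taking $R=C\log T$ and $K=T$ gives the $\Omega(T/\log T)$ bound for logarithmic-regret algorithms.

Both theorems rest on one observation. A scheduler can imitate a false demand curve for $n$ rounds, provided that it presents the opposite deviation during the next $n$. Call a curve $s$ on $[0,\bar v]$ *$\delta$-close to $u$* if $s(v)-S(v-u)$ is at most $f_0\delta$ in absolute value and is $f_0\delta$-Lipschitz.

**Lemma 13 (Riffle shuffle).** Let $n\le K^{4/3}$ and $0<\delta\le\frac12\min\{1,K/n\}$. Consider $2n$ sessions with i.i.d. features, and let $s_x$ be $\delta$-close to $x^\top\theta^*$ for each $x\in D$. Then there is an *ideal stream* of $2n$ independent sessions, with the same feature distribution, such that:

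1. its demand curve at $x$ is $s_x$ in the first $n$ rounds and $2S(\cdot-x^\top\theta^*)-s_x$ in the last $n$;
2. the output of some $K$-scheduler agrees with it, except on a final segment of expected length at most $C\sqrt n$.

The two demand curves average to the true one. Consequently, over these $2n$ rounds,
$$\mathrm{Reg}\ \ge\ \big(\text{expected loss against the prices }J(X_t^\top\theta^*)\text{ on the ideal stream}\big)-C\sqrt n.\tag{8}$$

We next build curves that hide $\theta^*$ in the first half and let the seller recover nothing in the second.

**Lemma 14 (Hard curves).** There are constants $b,\kappa>0$ such that the following holds. Let $0<\delta\le1/2$, let $m\ge1$ be an integer, and put $\varepsilon=b\delta/m$. For $0\le j\le m$, there are values $u^{(j)}\in[0,1]$ and curves $s_j$ that are $\delta$-close to $u^{(j)}$. With $v^{(j)}=J(u^{(j)})$ and $h_j(v)=vs_j(v)$, they satisfy, for $j\ge1$:

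1. the intervals $U_j=(v^{(j)}-\varepsilon,v^{(j)}+\varepsilon)$ are disjoint, $s_j=s_0$ outside $U_j$, and $|s_j-s_0|\le C\varepsilon^2$;
2. $h_j(v^{(j)})-h_j(v)\ge\kappa\varepsilon^2\,\mathbb 1(v\notin U_j)$ for all $v$;
3. $2g(\cdot,u^{(j)})-h_j$ is also maximized at $v^{(j)}$.

Property 3 determines the exponent. A bump in the first half becomes a dip in the second. We limit its height to order $\varepsilon^2$, so that the curvature of $g$ absorbs the dip and the seller gains nothing by pricing beside it. Appendices A.6–A.9 prove the two lemmas and the two theorems.

## 6 Discussion

**Censored Feedback.** At $K=0$, revealing the valuations does not improve the logarithmic rate, as Xu and Wang (2021) note. Under reordering it helps polynomially. With revealed valuations, exponential weights over the policies $J(x^\top\theta)$, $\theta\in\Theta$, has regret $O(\sqrt{LT})$ in any order. With purchase decisions alone, Theorem 11 gives $\Omega(d^{2/5}T^{3/5})$.

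**Knowledge of $K$.** Both algorithms take $K$ as input. By Theorem 12, no single algorithm attains the optimal rates at both $K=0$ and $K=T$, even up to logarithmic factors.

**Limitations.** Our algorithms enumerate $\Theta$, so they run in polynomial time only for fixed $d$. For adversarial features with $K<\min\{d^6,T/d\}$, our bounds leave a gap that is polynomial in $d$. The lower bounds use the price cap $\bar v$, and their dependence on $d$ uses the normalization $0\le x^\top\theta\le1$ with $B_1B_2=\sqrt d$.

## 7 Conclusion

We determined how the regret of pricing with a known demand curve grows when arrival times depend on valuations. In fixed dimension it is of order $1+\min\{K^{2/3},K^{2/5}T^{1/5}\}$, up to logarithmic factors, and it reaches $T^{3/5}$ for unrestricted orders. Logarithmic regret thus relies on the arrival order being nearly independent of the noise, even though it requires nothing of the order of the features.

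## Appendix A: Proofs

We write $\mathbb E_t$ for expectation conditional on all sessions, all earlier rounds and $\pi(t)$. It averages only over the seller's randomization in round $t$.

### A.1 Proof of Lemma 2

The function $f/F$ is nonnegative and strictly decreasing, so $f>0$. Hence $0<f_0<1$.

Following Xu and Wang (2021), put $\varphi(\omega)=S(\omega)/f(\omega)-\omega$. Its derivative $\varphi'=(\log S)''(S/f)^2-1$ is continuous and less than $-1$, and
$$\partial_vg(v,u)=f(v-u)\big(\varphi(v-u)-u\big).$$
Thus $J(u)=u+\varphi^{-1}(u)=(S/f)(\varphi^{-1}(u))>0$, and $J'(u)=1+1/\varphi'(\varphi^{-1}(u))\in(0,1)$. Compactness makes these bounds uniform.

The display also shows that $\partial_vg$ has the sign of $J(u)-v$, and magnitude between $c|v-J(u)|$ and $C|v-J(u)|$. Integrating gives the last claim. ∎

### A.2 Proof of Lemma 4

Let $\mu_t$ be the distribution over experts in round $t$. Deleting experts only decreases their total weight. Using $e^{-z}\le1-z+z^2/2$ for $z\ge0$, and comparing the total weight with that of $\theta^\circ$, we obtain
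$$\sum_t\big[\langle\mu_t,\hat\ell_t\rangle-\hat\ell_t(\theta^\circ)\big]\le\frac L\eta+\frac\eta2\sum_t\langle\mu_t,\hat\ell_t^2\rangle .$$
Whether round $t$ belongs to these sums is decided before $v_t$ is drawn. We have $\mathbb E_t\hat\ell_t(\theta)=1-r_{\pi(t)}(a_t(\theta))/\bar v$ and $\mathbb E_t\langle\mu_t,\hat\ell_t^2\rangle\le|\mathcal A_t|/(1-\gamma)\le2|\mathcal A_t|$.

Following $\mu_t$ therefore loses at most $\bar v(L/\eta+\eta\mathcal N)=2\bar v\sqrt{L\mathcal N}$ in expectation. Mixing with $\nu_t$ adds the second term. ∎

### A.3 Proof of Lemma 7

If $\Delta_k=1$, then $e_k=0$. Otherwise $Ke_k\le Ke_k^2/\Delta_k\le n_ke_k^2$. This proves the first inequality. We prove the second for epoch $k+1$, assuming $\Delta_{k+1}=AK/(2n_k)<1$.

Fix $\theta'\in\Theta$ and a possible value $\vartheta$ of $\hat\theta_k$. Put $\phi=\phi_{\theta^\circ\theta'}$, $\ \mu=\mathbb E_x\phi^2$ and $G(x)=J(x^\top\vartheta)$. Since $\phi$ is either zero or larger than $\Delta_{k+1}$ in absolute value,
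$$K\,\mathbb E_x|\phi|\le2n_k\mu/A.\tag{9}$$
Let $h_i$ be either of the i.i.d. sequences
$$\phi(x_i)\big[\mathbb 1(G(x_i)\le w_i)-S(G(x_i)-u_i)\big]-\tfrac{f_0}4\phi(x_i)^2\qquad\text{or}\qquad-\phi(x_i)^2 .$$
In both cases $|h_i|\le2|\phi(x_i)|$ and $\mathbb Eh_i\le-f_0\mu/4$.

Let $\gamma_k\in\{\gamma,1\}$ be the probe probability, and put $\tilde h_i=h_i+(f_0/32)h_i^2$. Then $|\tilde h_i|\le3|\phi(x_i)|$ and $\mathbb E\tilde h_i\le-f_0\mu/8$. Applying (2) to the probe coins, with $\lambda=f_0/32$, gives
$$\sum_{\text{probes}}h_{\pi(t)}\le\gamma_k\sum_{t\in I_k}\tilde h_{\pi(t)}+CL .$$
The sets $\pi(I_k)$ and $I_k$ differ only inside the deterministic set $\partial_k\cup\partial_{k+1}$. Two more applications of (2), now to independent sums, give
$$\sum_{t\in I_k}\tilde h_{\pi(t)}\le\sum_{i\in I_k}\tilde h_i+3\sum_{i\in\partial_k\cup\partial_{k+1}}|\phi(x_i)|\le-\frac{f_0}{16}n_k\mu+24K\,\mathbb E_x|\phi|+CL .$$
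For large $A$, (9) and a union bound show that, w.h.p., for all $k,\theta',\vartheta$ and both sequences,
$$\sum_{\text{probes}}h_{\pi(t)}\le-\frac{f_0}{32}\gamma n_k\mu+CL.\tag{10}$$

Use the first sequence with $\vartheta=\hat\theta_k$. Replacing $\theta^*$ with $\theta^\circ$ costs at most $C$, so $\max_{\theta'}Q(\theta^\circ,\theta')\le CL$. By the choice of $\hat\theta_{k+1}$, also $Q(\hat\theta_{k+1},\theta^\circ)\le CL$.

Now take $\theta'=\hat\theta_{k+1}$. Since $\phi_{\theta'\theta^\circ}=-\phi$ and $\partial_uS(v-u)\ge f_0$,
$$\frac{f_0}2\sum_{\text{probes}}\phi(X_t)^2\le Q(\theta^\circ,\theta')+Q(\theta',\theta^\circ)\le CL .$$
Then (10) for the second sequence gives $\gamma n_k\mu\le CL$. For this $\theta'$, we have $\mu=\mathbb E_xe_{k+1}^2$. ∎

### A.4 Proof of Lemma 9

If distinct $\theta,\theta'$ both survive an elimination step, then
$$f_0H(\theta,\theta')\le Z(\theta,\theta';\theta)-Z(\theta,\theta';\theta')\le\tfrac{f_0}2\big(H(\theta,\theta')+\Lambda\big).$$
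Hence $H(\theta,\theta')\le\Lambda$.

Let $\theta,\theta'\in\mathcal C_k$ and $z=\theta'-\theta$. By induction on $k$, we have $|X_t^\top z|\le\omega_t$ for $t<t_k$. Therefore
$$\|z\|^2_{V_{t_k}}\le\frac12+\frac1{2\Lambda}\sum_{t<t_k}\frac{(X_t^\top z)^2}{\max\{\epsilon,|X_t^\top z|\}}=\frac12+\frac{H(\theta,\theta')}{2\Lambda}\le1 .$$
Together with $|x^\top z|\le1$, this gives $|x^\top z|\le\rho_k(x)$.

Since $\Lambda\epsilon\ge1$,
$$\log\frac{\det V_{T+1}}{\det V_1}\le d\log(1+4TB_1^2B_2^2)\le L/2 .$$
So there are at most $1+L/(2\log2)\le L$ epochs. Within epoch $k$ we have $V_t\succeq V_{t_k}$ and $\det V_t\le2\det V_{t_k}$, which imply $V_t\preceq2V_{t_k}$. Thus
$$\log\frac{\det V_{t+1}}{\det V_t}\ge\log\Big(1+\frac{\omega_t^2}{4\Lambda\max\{\epsilon,\omega_t\}}\Big)\ge\frac{\omega_t^2}{8\Lambda\max\{\epsilon,\omega_t\}} .$$
Summing gives $\sum_t\omega_t^2/\max\{\epsilon,\omega_t\}\le4\Lambda L$. This implies the first claimed sum, and also $\sum_{t:\,\omega_t\ge\epsilon}\omega_t\le4\Lambda L$.

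Bandit rounds with $\omega_t<\epsilon$ occur only for a short horizon, where $T\epsilon\le LK$ by (1). This gives the second sum. The third follows from $|\mathcal A_t|\le\omega_t/\epsilon+2\le3\max\{\epsilon,\omega_t\}/\epsilon$. ∎

### A.5 Proof of Lemma 10

In this proof, $C$ does not depend on $A$.

By (2), w.h.p., for every $\theta\in\Theta$, every interval of at most $2K$ indices contains at most $C(K\epsilon+L)\le CK\epsilon$ sessions with $|w_i-J(x_i^\top\theta)|\le\epsilon$. By (7), only these sessions can change an indicator in (6). Each boundary therefore contributes at most $CK\epsilon$. For a short horizon the rules never change, so the left side of (6) is zero. This proves (6).

For survival, take a union bound over $\theta,\theta'\in\Theta$ and the round $t$. Suppose the pair is tested after round $t$, and write $H=H(\theta,\theta')$. We simplify $Z(\theta,\theta';\theta^\circ)$ in three steps.

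*Step 1: remove the importance weights.* While $\theta$ survives, $\mathbb E_s\hat y_s(\theta)=\mathbb 1(a_s(\theta)\le w_{\pi(s)})$. The terms $\phi(X_s)(\hat y_s(\theta)-\mathbb E_s\hat y_s(\theta))$, set to zero after $\theta$ is eliminated, are martingale differences. They vanish outside bandit rounds and are bounded by $3/(\gamma\epsilon)=3K/L^2$. Their total conditional variance is at most $\mathcal N/\gamma=15\Lambda K/L$. By (2) with $\lambda=L/\sqrt{\Lambda K}$, their sum is at most $C\sqrt{\Lambda K}$ in absolute value.

*Step 2: remove the order.* Replacing $\theta^\circ$ with $\theta^*$ costs $C$. Replacing actual epochs with nominal ones costs $CLK\epsilon_0\le CK$, by (6) and (F2). Replacing the index set $\pi(\{1,\dots,t\})$ with $\{1,\dots,t\}$ costs at most $2K$.

*Step 3: bound the remaining sum.* It equals
$$\sum_{i\le t}\phi(x_i)\Big[\mathbb 1\big(P_{\bar k(i)}(\theta,x_i)\le w_i\big)-S\big(P_{\bar k(i)}(\theta,x_i)-u_i\big)\Big].$$
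By (F1), its terms are $\mathcal G_i$-martingale differences bounded by $1$. Since $\epsilon\phi(x)^2\le\phi(x)\,x^\top z$, their total conditional variance is at most $\sum_{i\le t}\phi(x_i)^2\le H/\epsilon+K$. By (2) with $\lambda=f_0\epsilon/4$, the sum is at most $\frac{f_0}4H+K+CL/\epsilon$ in absolute value.

Since $L/\epsilon\le K$, the three steps give $|Z(\theta,\theta';\theta^\circ)|\le\frac{f_0}4H+C\sqrt A\,K$. For large $A$, this is at most $\frac{f_0}4(H+\Lambda)$. ∎

### A.6 Proof of Lemma 13

*The ideal stream.* For a feature $x$, put $u=x^\top\theta^*$ and $\zeta=s_x-S(\cdot-u)$. Define, almost everywhere,
$$\delta\,\psi(x,w)=\begin{cases}-\zeta(0)/F(-u),&w<0,\\-\zeta'(w)/f(w-u),&0\le w<\bar v,\\ \zeta(\bar v)/S(\bar v-u),&w\ge\bar v.\end{cases}$$
Then $|\psi|\le1$ and $\mathbb E[\psi\mid x]=0$. Also $\mathbb E[\delta\psi\,\mathbb 1(v\le w)\mid x]=\zeta(v)$ for $v\in[0,\bar v]$.

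Extend the $2n$ sessions by infinitely many independent virtual copies. Color each session $+$ with probability $(1+\psi)/2$, and $-$ otherwise. The colors are fair coins. The two color classes are independent i.i.d. sequences, with densities $1\pm\psi$ relative to the original law.

In each round, independently request the color $+$ with probability $(1+\delta)/2$ if $t\le n$, and $(1-\delta)/2$ if $t>n$. Otherwise request $-$. Serve the earliest unused session of the requested color. The resulting rounds are independent, with relative density $1+\delta\psi$ in the first half and $1-\delta\psi$ in the second. This proves property 1.

*The scheduler.* Follow the ideal stream until the first round $t$ at which either the requested session has index above $\min\{t+K,2n\}$, or serving it would leave session $t-K$ unserved. Both conditions can be checked from the visible sessions. From that round on, serve the remaining real sessions in increasing order.

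This is a valid schedule. At the switch, exactly $t-1$ sessions have been served, including all with index below $t-K$. The session served at any round $t'\ge t$ therefore has index in $[t'-K,t']$.

*The final segment.* Let $a^\pm(i)$ count the colors among the first $i$ sessions, with $a^\pm(i)=0$ for $i\le0$. Let $b^\pm(t)$ count the requests among the first $t$ rounds. Round $t$ causes no switch if
$$a^\pm(t-K)\le b^\pm(t)\le a^\pm(\min\{t+K,2n\}).$$
For $i\ge0$ we have $\mathbb Ea^\pm(i)=i/2$, and
$$|\mathbb Eb^\pm(t)-t/2|=\tfrac\delta2\min\{t,2n-t\}\le\tfrac14\min\{K,2n-t\}.$$
Let $Y$ be the largest deviation of any of these counts from its mean, up to time $2n$. Round $t$ causes no switch if $8Y\le\min\{K,2n-t\}$.

Hoeffding's maximal inequality gives $\mathbb P(Y>y)\le4e^{-y^2/n}$. Since $K^2/n\ge\sqrt n$, the expected length of the final segment is at most
$$1+8\,\mathbb EY+8n\,e^{-K^2/(64n)}\le C\sqrt n.\qquad∎$$

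### A.7 Proof of Lemma 14

Put $u^{(0)}=1/2$ and write $g_j=g(\cdot,u^{(j)})$. Let $2\kappa$ be the constant in the lower quadratic bound of Lemma 2. We choose a small constant $\beta$, and then $b$ small relative to $\beta$.

Let $\lambda=g_0(v^{(0)})-(\beta\delta)^2$ and $U=\{v:g_0(v)\ge\lambda\}$. By Lemma 2, there is a constant $c_1$ such that, for small $\beta$,
$$\{|v-v^{(0)}|\le c_1\beta\delta\}\subseteq U\subseteq\{|v-v^{(0)}|\le C\beta\delta\}\subseteq[v^{(0)}/2,\,J(1)].$$
Set $v^{(j)}=v^{(0)}+2j\varepsilon$ and $u^{(j)}=J^{-1}(v^{(j)})$. If $6b\le c_1\beta$, the disjoint intervals $U_j$ lie within $c_1\beta\delta/2$ of $v^{(0)}$, and $|u^{(j)}-u^{(0)}|\le Cb\delta$. Define
$$h_0=\min\{g_0,\lambda\},\qquad h_j(v)=h_0(v)+\kappa\big(\varepsilon^2-(v-v^{(j)})^2\big)_+\quad(j\ge1).$$
Let $s_j(v)=h_j(v)/v$, extended continuously to $v=0$.

The function $h_j-g_0$ vanishes outside $U$, and it is $C\beta\delta$-Lipschitz by Lemma 2. Since $U$ is bounded away from $0$, the size and Lipschitz constant of $s_j-S(\cdot-u^{(0)})$ are at most $C\beta\delta$. The same holds for $S(\cdot-u^{(0)})-S(\cdot-u^{(j)})$. So $s_j$ is $\delta$-close to $u^{(j)}$ when $\beta$ is small. Properties 1 and 2 hold by construction.

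For property 3, put $\Gamma(v)=g_j(v^{(j)})-g_j(v)\ge2\kappa(v-v^{(j)})^2$. We must show that $h_j(v^{(j)})-h_j(v)\le2\Gamma(v)$. We have
$$h_j(v^{(j)})-h_j(v)\le\kappa(v-v^{(j)})^2+(\lambda-g_0(v))_+ .$$
The first term is at most $\Gamma(v)/2$, and the second vanishes on $U$. Outside $U$, we have $|v-v^{(j)}|\ge c_1\beta\delta/2$. Since $|g_0'-g_j'|\le Cb\delta$,
$$\lambda-g_0(v)\le g_0(v^{(j)})-g_0(v)\le\Gamma(v)+Cb\delta\,|v-v^{(j)}|\le\tfrac32\Gamma(v)$$
once $b/\beta$ is small. ∎

### A.8 Proof of Theorem 11

We bound the average regret under a prior. Sessions left in their original order contribute nonnegative expected regret.

*Stochastic features.* Let the features be uniform on the $d$ basis vectors, which we call types.

For the bound $cd$, draw $\theta^*$ uniformly from $\{0,1\}^d$ and keep the original order. By Lemma 2, the first appearance of each type costs at least $c$. At least $d/2$ types appear in expectation. This proves the theorem when $K<4C_1d$, where $C_1\ge1$ is a large constant chosen below.

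For $K\ge4C_1d$, set
$$n=\Big\lfloor\min\Big\{\frac T2,\Big(\frac{K^4}{C_1d}\Big)^{1/3}\Big\}\Big\rfloor,\qquad\delta=\frac12\min\Big\{1,\frac Kn\Big\},\qquad z=\frac{n\delta^4}d .$$
Then $C_1d\le K/4\le n\le K^{4/3}$ and $z\ge C_1/16$. Apply Lemma 14 with $m=\lceil C_0z^{1/5}\rceil$. For each type $\ell$, draw $j_\ell$ independently and uniformly from $\{1,\dots,m\}$. Set $\theta^*_\ell=u^{(j_\ell)}$, and apply Lemma 13 to the first $2n$ sessions with the curves $s_{j_\ell}$. By properties 2 and 3 of Lemma 14, every ideal round has nonnegative conditional expected loss.

Fix a type $\ell$ and the indices of the other types. For $0\le j\le m$, let $\mathbb P_j$ be the law of the seller's first $n$ features, prices and observations when type $\ell$ has demand curve $s_j$. Let $Y$ count the rounds of type $\ell$, and let $Y_j$ count those priced in $U_j$. Put $\bar n=n/d$, so that $\sum_j\mathbb E_0Y_j\le\bar n$.

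All the curves take values in $[f_0/2,1-f_0/2]$. The chain rule and property 1 therefore give $\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le C\varepsilon^4\,\mathbb E_0Y_j$. By the inequalities of Markov, Chebyshev, Pinsker and Jensen,
$$\frac1m\sum_{j=1}^m\mathbb P_j\big(Y_j>\bar n/4\ \text{ or }\ Y<\bar n/2\big)\le\frac4m+\frac4{\bar n}+\sqrt{\frac{C\varepsilon^4\bar n}m}.$$
Here $\varepsilon^4\bar n/m=b^4z/m^5\le b^4/C_0^5$. Choosing $C_0$ and then $C_1$ large makes the right side at most $1/2$.

Thus, with probability at least $1/2$, at least $\bar n/4$ rounds of type $\ell$ each have conditional expected loss at least $\kappa\varepsilon^2$. Summing over types and using (8),
$$\mathrm{Reg}\ge\frac{\kappa n\varepsilon^2}8-C\sqrt n\ge c\sqrt{dn}\,z^{1/10}-C\sqrt n .$$
These constants do not depend on $C_1$, so the first term dominates when $C_1$ is large. Since $\delta\ge K/(8n)$,
$$\mathrm{Reg}\ge c\,d^{2/5}n^{3/5}\delta^{2/5}\ge c\,(dK)^{2/5}n^{1/5}\ge c\,\Phi_T(d,K).$$
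As $K\ge d$, this is also at least $cd$.

*Adversarial features.* Put $T'=\lfloor T/d\rfloor$ and $K'=\min\{K,T'\}$. Use $d$ consecutive blocks of length $T'$, where every session in block $\ell$ has type $\ell$. In each block, use an independent copy of the one-dimensional construction with window $K'$. Leave any remaining sessions in their original order.

Earlier blocks are independent of the current one, so they only supply the seller with internal randomness. The regrets therefore add:
$$\mathrm{Reg}\ge cd\,\big(1+\Phi_{T'}(1,K')\big)=c\big(d+\Phi_{dT'}(d,dK')\big).$$
The claim follows from $dT'\ge T/2$ and $dK'\ge\frac12\min\{dK,T\}$. ∎

### A.9 Proof of Theorem 12

Put $\delta=1/(2\sqrt R)$ and $n=\lfloor\min\{T/2,K\sqrt R\}\rfloor$. These satisfy the conditions of Lemma 13. By decreasing $c_0$, we can make $n/R^2$ larger than any given constant.

Let $u^{(0)}=1/2$ and $u^{(1)}=1/2+\beta\delta$ for a small constant $\beta$, and let $v^{(j)}=J(u^{(j)})$. Define
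$$s(v)=\alpha\,S(v-u^{(1)}),\qquad\alpha=\frac{S(v^{(0)}-u^{(0)})}{S(v^{(0)}-u^{(1)})}.$$
Since $|1-\alpha|\le C\beta\delta$, the curve $s$ is $\delta$-close to $u^{(1)}$. Apply Lemma 13 with $\theta^*=u^{(1)}$, and leave later sessions in their original order. The two ideal revenue curves are $\alpha g(\cdot,u^{(1)})$ and $(2-\alpha)g(\cdot,u^{(1)})$. Both are maximized at $v^{(1)}$.

Let $\mathbb P_1$ be the law of the first $n$ prices and observations on this ideal stream. Let $\mathbb P_0$ be their law in the original order with $\theta^*=u^{(0)}$. The hypothesis and Lemma 2 give $\mathbb E_0\sum_{t\le n}(v_t-v^{(0)})^2\le CR$.

The function $s(v)-S(v-u^{(0)})$ vanishes at $v^{(0)}$ and is $C\beta\delta$-Lipschitz. Hence, for small $\beta$,
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le C\beta^2\delta^2R\le1/8 .$$
Fix such a $\beta$. Then $v^{(1)}-v^{(0)}\ge c/\sqrt R$.

Let $\mathcal E$ be the event that at least half of the first $n$ prices exceed $(v^{(0)}+v^{(1)})/2$. Markov's inequality gives $\mathbb P_0(\mathcal E)\le CR^2/n\le1/4$. Pinsker's inequality then gives $\mathbb P_1(\mathcal E)\le1/2$. Outside $\mathcal E$, at least $n/2$ rounds each have conditional expected loss at least $c/R$. By (8), and because $n/R^2$ is large,
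$$\mathrm{Reg}\ge\frac{cn}R-C\sqrt n\ge\frac{cn}{2R}\ge c\min\Big\{\frac K{\sqrt R},\frac TR\Big\}.\qquad∎$$
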